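# Variance Inflation in Few-Step Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear flow matching (FM), an Euler step with the exact velocity can only lose variance when its input has the correct marginal. For Gaussian data, the same holds for the whole sampler. We ask whether this remains true for general data and, if not, how much variance the sampler can create. For two steps, we determine the exact worst-case variance in the high-dimensional limit. We also show that the largest ratio of output variance to data variance in dimension $D$ has order $(D/\log D)^{1/4}$. With three steps, this ratio is unbounded even on the real line. On any fixed $N$-step grid, data with small variance $\nu$ per coordinate can produce samples whose squared size per coordinate has order $\nu^{2^{1-N}}$, with probability bounded below independently of $D$. This order is optimal. Finally, for data with at most unit variance per coordinate, the worst-case output variance per coordinate after $N$ uniform steps is $N^2$ up to logarithmic factors. The upper bounds assume only finite variance. The high-dimensional lower bounds use finitely supported data in which the sampler is passed along a sequence of increasingly large codebooks.

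## 1 Introduction

Flow matching generates data by integrating a velocity field from Gaussian noise [1, 2]. For the linear interpolation, its Euler discretization is the DDIM update [3]. Each step moves toward a posterior mean, so coarse sampling is commonly associated with a loss of diversity.

Li et al. [4] make this precise under the name *conditional-mean concentration*. A population Euler step started from the FM marginal returns a conditional expectation of the next interpolated state. Its output is therefore smaller in convex order, and their SADrift sampler is designed to replace the missing covariance. After the first step, however, the input no longer has the FM marginal. We ask whether the completed Euler sampler is still under-dispersed, and how large its variance can be.

Earlier work answers this question for Gaussian data, where every step shrinks the standard deviation relative to the exact flow [5, 6]. For arbitrary data, Brosse and Dalalyan [7] and Gao and Jiao [8] bound the local error from the exact marginal. The global bound in [7] also depends on an amplification factor of the sampler. Zhou [9] obtains diverging moments by perturbing the velocity field, whereas our field is exact. Closest to our setting, Zhao et al. [10] prove invertibility and a density-ratio identity for intermediate steps, and a small-noise large deviation principle for the two-step output. Their concern is mass placed between modes. In scalar Bayesian estimation, Chen [11] bounds second moments of posterior means under a mismatched prior. We know of no earlier result determining the worst-case variance of the sampler.

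Our lower bounds use the condensation transition of the random energy model [12]. This transition also underlies collapse in diffusion models [13], the query lower bound of Xun and Price [14], and the codebook examples in [8]. We link several such transitions so that the error of one Euler step activates the next.

We make three contributions. First, we solve the two-step problem, with an exact high-dimensional constant and the sharp dependence on dimension. Second, we show that each further step can take a square root of a small per-coordinate scale, and that larger excursions are exponentially unlikely. Third, we show that the dimension-free worst case on the uniform grid grows as $N^{2+o(1)}$, so it deteriorates under refinement.

## 2 Preliminaries

We write the sampler in signal-to-noise coordinates and collect the posterior identities used below.

### 2.1 Linear flow matching and the Euler sampler

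Let $X\sim P$ take values in $\mathbb R^D$, with $V=\operatorname{Var}(X):=\mathbb E\|X-\mathbb EX\|^2<\infty$. Let $Z\sim\mathcal N(0,I)$ be independent of $X$. The population velocity is
$$\mathbf v(x,t)=\mathbb E[X-Z\mid (1-t)Z+tX=x].$$
On a grid $0=t_0<\dots<t_N=1$ with $N\ge2$, the sampler starts at $x_0=Z$, sets $x_{i+1}=x_i+(t_{i+1}-t_i)\mathbf v(x_i,t_i)$, and returns $Y=x_N$. Translating $X$ translates $Y$ by the same vector, so **we assume $\mathbb EX=0$ throughout**.

For $i<N$, put $s_i=t_i/(1-t_i)$ and $z_i=x_i/(1-t_i)$. Define
$$L_s(z)=\int e^{s z\cdot x-s^2\|x\|^2/2}P(dx),\qquad \pi_{s,z}(dx)=\frac{e^{s z\cdot x-s^2\|x\|^2/2}}{L_s(z)}P(dx).$$
We write $\langle\cdot\rangle$ for averages under the posterior $\pi_{s,z}$ and $\mu_s(z)=\langle X\rangle$. The sampler becomes
$$z_1=Z,\qquad z_{i+1}=z_i+(s_{i+1}-s_i)\mu_{s_i}(z_i),\qquad Y=\mu_{s_{N-1}}(z_{N-1}).\tag{1}$$
The relative step sizes are $\eta_i=s_{i+1}/s_i-1$ for $1\le i\le N-2$.

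Our upper bounds concern $\mathbb E\|Y\|^2\ge\operatorname{Var}(Y)$. For the lower bounds, call a law *$\nu$-admissible* if it is finitely supported, symmetric about zero, and has covariance $\preceq\nu I$. For such a law, $V\le\nu D$ and $\operatorname{Var}(Y)=\mathbb E\|Y\|^2$.

### 2.2 Posterior identities

Jensen's inequality and differentiation give
$$L_s(z)\ge e^{-s^2V/2},\qquad \nabla\mu_s(z)=s\operatorname{Cov}_{\pi_{s,z}}(X)\succeq0.\tag{2}$$
By the Gibbs variational principle, $\pi_{s,z}$ attains
$$\mathcal E_s(z)=\min_\pi\Big\{\int\|z/s-x\|^2\pi(dx)+2s^{-2}\mathrm{KL}(\pi\|P)\Big\}\le\|z/s\|^2+V.\tag{3}$$
In particular, posterior second moments grow at most quadratically in $z$. This justifies the expectations and integrations by parts below.

We also use the Gaussian rate–distortion bound $I(Z;\hat Z)\ge-\frac D2\log(\mathbb E\|Z-\hat Z\|^2/D)$, where $I$ is mutual information [15, Chapter 10]. Applied to the best scalar multiple of a nonzero square-integrable vector $\xi$, it reads
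$$I(Z;\xi)\ge-\frac D2\log\Big(1-\frac{(\mathbb E\,Z\cdot\xi)^2}{D\,\mathbb E\|\xi\|^2}\Big).\tag{4}$$

## 3 Variance of the Euler sampler

We first treat two steps, then an arbitrary fixed grid, and finally the refinement of the uniform grid.

### 3.1 The exact two-step bound

For $a>0$, define
$$\Psi(a)=\max\big\{g(g+u):\ g\ge0,\ 0\le u<1,\ g^2-u^2-\log(1-u^2)\le a\big\}.$$

**Theorem 3.1 (Two-step inflation).** *Let $N=2$ and $s=s_1$.*

*(a) If $V\le\nu D$, then*
$$\boxed{\ \mathbb E\|Y\|^2\le D\,s^{-2}\,\Psi(s^2\nu).\ }$$
*For all $s,\nu>0$, there are $\nu$-admissible laws with $\operatorname{Var}(Y)/D\to s^{-2}\Psi(s^2\nu)$ as $D\to\infty$.*

*(b) For large $D$, the supremum of $\operatorname{Var}(Y)/\operatorname{Var}(X)$ over $t_1$ and all laws on $\mathbb R^D$ with $0<V<\infty$ lies between two positive absolute multiples of $(D/\log D)^{1/4}$.*

Taking $u$ small shows that $\Psi(a)>a$. Inflation is therefore possible for every two-step grid and every data scale. For example, two uniform steps can turn unit variance into $\Psi(1)\approx1.49$ in the limit, and no more. Appendix A gives the proof.

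### 3.2 Accumulation on a fixed grid

With more steps, the inflated state becomes the input to the next update.

**Theorem 3.2 (Repeated square roots).** *Fix a grid, let $D\ge2$, and put $\theta=2^{1-N}$. There are $c,C>0$, depending only on the grid, with the following properties.*

*(a) If $0<\nu\le1$ and $V\le\nu D$, then*
$$\mathbb E\|Y\|^2\le C\nu^\theta D,\qquad \mathbb P\big(\|Y\|^2>C\nu^\theta D\big)\le2Ne^{-\nu D}.$$

*(b) If $C(\log D)/D\le\nu\le c$, some $\nu$-admissible law satisfies*
$$\mathbb P\big(\|Y\|^2\ge c\nu^\theta D\big)\ge c\sqrt\nu.$$

*(c) In the same range, some $\nu$-admissible law satisfies $\operatorname{Var}(Y)\ge c\,\nu^{(3/4)^{N-1}}D$.*

For fixed small $\nu$, parts (a) and (b) identify $\nu^\theta D$ as the largest order of squared norm reached with nonvanishing probability as $D\to\infty$. Parts (a) and (c) show that the exponent of the worst-case variance also decays geometrically in $N$. For $N=2$, that exponent is exactly $3/4$, by Theorem 3.1.

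### 3.3 Refining the uniform grid

Let $W_N$ be the supremum of $\operatorname{Var}(Y)/D$ on the grid $t_i=i/N$, over all dimensions and all data with $V\le D$.

**Theorem 3.3 (Quadratic growth).** *On every grid,*
$$\mathbb E\|Y\|^2\le\Big(4+\log\frac{s_{N-1}}{s_1}\Big)\Big(\frac D{s_1^2}+V\Big).\tag{5}$$
*There is an absolute constant $C$ such that, for all large $N$,*
$$\boxed{\ \frac{N^2}{(\log N)^C}\le W_N\le N^2(4+2\log N).\ }$$
*The lower bound holds for $1$-admissible data.*

The squared 2-Wasserstein distance between output and data lies between $(\sqrt{\operatorname{Var}(Y)}-\sqrt V)^2$ and $\mathbb E\|Y\|^2+V$. Its worst-case value per coordinate is therefore also $N^{2+o(1)}$. This is compatible with convergence for a fixed target, because the extremal data and their dimension depend on $N$.

Appendix B proves the upper bounds in Theorems 3.2 and 3.3. The next section gives the lower bounds.

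## 4 Constructions

We begin with a scalar example in which one atom hands the trajectory to another. We then repeat this transfer in high dimension.

### 4.1 Five points on the line

**Proposition 4.1 (Unbounded ratio).** *On every grid with $N\ge3$, the ratio $\operatorname{Var}(Y)/\operatorname{Var}(X)$ is unbounded over symmetric five-point laws on $\mathbb R$.*

*Proof.* Write $s=s_{N-2}$ and $s'=s_{N-1}$, and let $R\to\infty$. Give each of $\pm R/s$ and $\pm R/s'$ mass $\delta=R^{-3/2}e^{-R^2/2}$, and put the remaining mass at zero. Then $V=O(R^{1/2}e^{-R^2/2})$.

At step $i$ and state $z\ge0$, the unnormalized posterior weight of zero is $1-4\delta$, and each negative atom has weight at most $\delta$. For $\sigma\in\{s,s'\}$, the atom $R/\sigma$ has weight
$$R^{-3/2}\exp\big(-(1-\beta)^2R^2/2+\beta R(z-R)\big),\qquad\beta=s_i/\sigma.$$

Consider the event $R\le Z\le R+1/R$, which has probability at least $cR^{-1}e^{-R^2/2}$. Before step $N-2$, both values of $\beta$ are less than one, so induction gives $z_{N-2}=Z+O(e^{-cR^2})$. At step $N-2$, the atom $R/s$ has weight of order $R^{-3/2}$, and the other nonzero atoms have exponentially small weight. Hence $z_{N-1}-R$ is positive and of order $R^{-1/2}$.

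At the last step, $R/s'$ has weight at least $R^{-3/2}e^{c\sqrt R}$, while all other weights are bounded. Thus $Y=(1+o(1))R/s'$ on this event, and $\operatorname{Var}(Y)/V\ge c\sqrt R$. ∎

### 4.2 A cascade of codebooks

The construction rests on a comparison of likelihoods. The first Euler step leaves pure noise, to which the main data component assigns likelihood about $e^{-c\nu D}$. A codebook of squared radius about $u^2D$, tuned close to its condensation transition, assigns likelihood $e^{-O(u^4D)}$. It therefore dominates when $u^4\ll\nu$, even if its prior mass is exponentially small.

Suppose its leading word has posterior weight of order $\omega$. The Euler step moves partway toward that word. A copy of the codebook rescaled for the next time then gains log-likelihood of order $\omega u^2D$ and overtakes the original. This gain allows a new codebook in fresh coordinates, with parameter $u'$ satisfying $u'^4\approx\omega u^2$. The next proposition, proved in Appendices C and D, makes this recursion precise.

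**Proposition 4.2 (Cascade).** *There are absolute constants $c_0,c_*\in(0,1)$ and $C_0\ge1$, and a constant $C_1$ depending only on the grid, with the following property. Let $D\ge2$, $0<\nu\le1$, $1\le K\le N-1$, and $n=\lfloor D/(K+1)\rfloor$. Let $\eta\in(0,1]$ satisfy $\eta\le\eta_j$ for $j\le\min(K,N-2)$. Suppose that $0<u_1\le\dots\le u_K\le c_*\eta$, that $\omega_K=4$, and that*
$$\frac{C_1\log D}{n}\le u_1^4\le c_*s_1^2\nu,\tag{6}$$
$$C_0u_j\le\omega_j\le\tfrac1{12},\qquad u_{j+1}^4\le c_*\eta^2\omega_ju_j^2\qquad(j<K).\tag{7}$$
*Then some $\nu$-admissible law satisfies*
$$\mathbb P\Big(\|Y\|^2\ge\frac{nu_K^2}{16s_K^2}\Big)\ge\frac12\prod_{j=1}^K\frac{c_0u_j}{2\omega_j}.\tag{8}$$

### 4.3 Choice of scales

*Proof of Theorem 3.2(b,c).* Take $K=N-1$, $\eta=\min(1,\eta_1,\dots,\eta_{N-2})$, and $u_1^4=c_*s_1^2\nu$. The lower bound on $\nu$ gives (6). For sufficiently small $\nu$, both sequences below are increasing and satisfy the remaining hypotheses.

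For (b), set $\omega_j=1/12$ and $u_{j+1}^4=c_*\eta^2u_j^2/12$ for $j<K$. Then $u_j\asymp\nu^{2^{-j-1}}$, so $u_K^2\asymp\nu^\theta$ and $\prod_ju_j\ge c\sqrt\nu$. Now apply (8).

For (c), set $\omega_j=C_0u_j$ and $u_{j+1}^4=c_*\eta^2u_j^3$ for $j<K$. The probability in (8) is at least $cu_K$. Thus $\operatorname{Var}(Y)\ge cu_K^3D$, and $u_K^3\asymp\nu^{(3/4)^K}$. ∎

*Proof of the lower bound in Theorem 3.3.* On the uniform grid, $s_j=j/(N-j)$ and $\eta_j\ge1/j$. Take $\nu=1$, $K=\lceil4\log\log N\rceil$, and $\eta=1/K$. Set
$$\bar u=\frac{\min\{c_*,1/(12C_0)\}}{K^2},\qquad u_1^4=\frac{c_*}{N^2},\qquad u_{j+1}^4=\bar u\,u_j^3,\qquad \omega_j=C_0u_j\quad(j<K).$$
For large $N$, the sequence $u_j$ increases and stays below $\bar u$. The hypotheses of Proposition 4.2 hold when $D$ is a sufficiently large multiple of $K+1$. Since $4\log(4/3)>1$,
$$\log(\bar u/u_K)=(3/4)^{K-1}\log(\bar u/u_1)\le1$$
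for large $N$. Using $s_K\le2K/N$ in (8), we obtain absolute constants $c,C$ with
$$\frac{\operatorname{Var}(Y)}D\ge c^K\,\frac{u_K^3N^2}{K^3}\ge\frac{N^2}{(\log N)^C}.\qquad∎$$

## Conclusions

Conditional-mean concentration does not survive the composition of Euler steps. With the exact velocity and exact initialization, two steps can already inflate the variance, and $N$ uniform steps can raise unit variance to $N^{2+o(1)}$. The sign of the local covariance deficit therefore does not determine the sign of the final error.

**Limitations.** These are worst-case results for data designed for a given grid. They make no claim about trained networks and do not contradict the local analysis of SADrift. For $N\ge3$, Theorem 3.2 is sharp for the size of excursions, but it only places the exponent of the variance between $(1/2)^{N-1}$ and $(3/4)^{N-1}$. The logarithmic factors in Theorem 3.3 are also undetermined.

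## References

[1] Lipman, Y., R. T. Q. Chen, H. Ben-Hamu, et al. Flow matching for generative modeling. *ICLR*, 2023.

[2] Liu, X., C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

[3] Song, J., C. Meng, S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.

[4] Li, S., J. Xu, W. Chen, et al. Inference-time self-aligned drift for few-step flow matching. *NeurIPS*, 2026. arXiv:2612.11580.

[5] Zhang, S. Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113.

[6] Li, Y., C. Wang. What one sample cannot see: Why fewer denoising steps can score higher on physics benchmarks. arXiv:2611.25632.

[7] Brosse, N., A. S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.

[8] Gao, Y., Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

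[9] Zhou, Y. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

[10] Zhao, Z., C. Shi, Y. Chen, Q. Ni. Off-support geometry of few-step diffusion and flow matching. arXiv:2612.43481.

[11] Chen, J. On the robustness of posterior means. arXiv:2303.08653.

[12] Derrida, B. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

[13] Biroli, G., T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 15, 2024.

[14] Xun, Z., E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[15] Cover, T. M., J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] Laurent, B., P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

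[17] Permenter, F., C. Yuan. Interpreting and improving diffusion models from an optimization perspective. *ICML*, 2024.

## A The two-step variational problem

*Upper bound in Theorem 3.1(a).* Given $Z$, draw $X'\sim\pi_{s,Z}$ and put $\xi=sX'$. Define
$$A=\mathbb E\|\xi\|^2/D,\qquad T=\mathbb E[Z\cdot\xi]/D,\qquad B=s^2\,\mathbb E\|Y\|^2/D.$$
We may assume $A>0$. Gaussian integration by parts and (2) give $DT=\mathbb E\operatorname{tr}\operatorname{Cov}(\xi\mid Z)$. Therefore
$$T=A-B\ge0.\tag{9}$$
The definition of the posterior gives
$$\log L_s(Z)=\mathbb E\big[Z\cdot\xi-\|\xi\|^2/2\,\big|\,Z\big]-\mathrm{KL}(\pi_{s,Z}\|P).$$
The expected relative entropy is at least $I(Z;\xi)$. With $u=T/\sqrt A$, equations (2) and (4) imply $u<1$ and
$$A-2T-\log(1-u^2)\le s^2\nu.$$
Put $g=\sqrt A-u$. Then $A-2T=g^2-u^2$, and (9) gives $g\ge0$ and $B=g(g+u)$. Hence $B\le\Psi(s^2\nu)$. ∎

*Sharpness in Theorem 3.1(a).* Fix $g>0$ and $u\in(0,1)$ satisfying the constraint in $\Psi(s^2\nu)$ strictly. For any $r$ slightly larger than $-\frac12\log(1-u^2)$, there are $0<\nu'<\nu$ and $\varepsilon>0$ with
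$$(g^2-u^2)/2+r+\varepsilon<s^2\nu'/2.\tag{10}$$
A spherical cap of correlation $u$ has measure $(1-u^2)^{D/2}e^{o(D)}$. Choose $\lfloor e^{rD}/2\rfloor$ independent uniform points on the sphere of radius $(g+u)\sqrt D$ and add their negatives. By averaging, there are fixed such codebooks $\mathcal C$ for which
$$\max_{x\in\mathcal C}Z\cdot x\ge u(g+u)D-o(D)$$
with probability tending to one. Applying (4) to the maximizing word also gives
$$\mathbb E\max_{x\in\mathcal C}Z\cdot x\le(g+u)D\sqrt{1-e^{-2r}}.$$

Let $X$ be uniform on $\mathcal C/s$ with probability $e^{-\varepsilon D}$, and otherwise uniform on $\{\pm\sqrt{\nu'D}\,\mathbf e_k\}_{k\le D}$. This law is $\nu$-admissible for large $D$. With probability tending to one, the first component contributes at least
$$\exp\big(-D[(g^2-u^2)/2+r+\varepsilon]-o(D)\big)$$
to $L_s(Z)$. Since $\|Z\|_\infty=o(\sqrt D)$ in probability, the second contributes at most $\exp(-s^2\nu'D/2+o(D))$.

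By (10), the posterior mass of the codebook tends to one in probability, so $A\ge(g+u)^2-o(1)$. Bounding $Z\cdot\xi$ by the sum of its nonnegative maxima over the two components gives $T\le(g+u)\sqrt{1-e^{-2r}}+o(1)$. Now use (9), let $r$ decrease to $-\frac12\log(1-u^2)$, and optimize over $(g,u)$ along a diagonal sequence. ∎

*Proof of Theorem 3.1(b).* Since $-u^2-\log(1-u^2)\ge u^4/2$, we have $\Psi(a)\le a+2^{1/4}a^{3/4}$. Also, (2) gives $\mathbb E\|Y\|^2\le\mathbb E\langle\|X\|^2\rangle\le e^{s^2V/2}V$. Thus
$$\frac{\mathbb E\|Y\|^2}{V}\le\min\Big\{e^{s^2V/2},\ 1+\Big(\frac{2D}{s^2V}\Big)^{1/4}\Big\}.$$
Use the first bound when $s^2V\le\frac14\log D$ and the second otherwise. The lower bound is Theorem 3.2(c) with $N=2$, $t_1=1/2$, and $\nu=C(\log D)/D$. ∎

## B Moments along the Euler trajectory

We control posterior moments at the numerical state by a change of variables. Its invertibility also appears in [10, Theorem 3]. Let $\langle\cdot\rangle_i$ denote averaging under $\pi_{s_i,z_i}$, and put $\kappa_i=(\|z_i\|^2-\|Z\|^2)/2$.

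**Lemma B.1 (Transfer to the numerical state).** *Let $J(z,\xi)$ be a quadratic polynomial such that $\mathbb Ee^{J(\xi+Z,\xi)}\le1$ for every fixed $\xi$. Then, for $1\le i<N$,*
$$\mathbb E\exp\big(\langle J(z_i,s_iX)\rangle_i-\kappa_i-s_i^2V/2\big)\le1.$$

*Proof.* Let $\gamma$ be the standard Gaussian density and set
$$H(z)=\int e^{J(z,s_ix)}e^{s_iz\cdot x-s_i^2\|x\|^2/2}P(dx).$$
The hypothesis gives $\int H\gamma\le1$. Jensen's inequality and (2) give $e^{\langle J\rangle_i}\le e^{s_i^2V/2}H(z_i)$.

Each intermediate update in (1) has a symmetric Jacobian $\succeq I$. The composite map $\mathcal T:Z\mapsto z_i$ is therefore injective, with Jacobian determinant at least one. Consequently,
$$\mathbb E[H(z_i)e^{-\kappa_i}]=\int H(\mathcal Tz)\gamma(\mathcal Tz)\,dz\le\int H\gamma\le1.\qquad∎$$

*Proof of Theorem 3.2(a).* For $0<\tau\le1$, the lemma applies to
$$J_1=\frac\tau4\|\xi\|^2-\frac\tau2(\|z\|^2-D)-\frac{\tau^2D}4,\qquad J_2=z\cdot\xi-\frac32\|\xi\|^2.$$
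For $J_2$, the hypothesis is the Gaussian moment generating function. For $J_1$, it follows from $\log(1+\tau)\ge\tau-\tau^2/2$ and
$$\mathbb Ee^{-\tau\|\xi+Z\|^2/2}=(1+\tau)^{-D/2}e^{-\tau\|\xi\|^2/(2+2\tau)}.$$

Write $A_i=\langle\|s_iX\|^2\rangle_i$, $\tau_i=\nu^{2^{-i}}$, and $Q_i=\kappa_i+(1+s_i^2/2)\nu D$. By Markov's inequality, each of the bounds
$$A_i\le2(\|Z\|^2-D)+4\kappa_i+\tau_iD+4Q_i/\tau_i,\tag{11}$$
$$z_i\cdot\langle s_iX\rangle_i\le\tfrac32A_i+Q_i\tag{12}$$
fails with probability at most $e^{-\nu D}$. The inequality $\mathbb P(\|Z\|^2-D>2\sqrt{Dx}+2x)\le e^{-x}$ [16, Lemma 1] gives the same failure bound for $\|Z\|^2-D\le4\sqrt\nu D$.

Suppose all these bounds hold. The update gives
$$\kappa_{i+1}\le\kappa_i+\eta_i\,z_i\cdot\langle s_iX\rangle_i+\eta_i^2A_i/2.\tag{13}$$
We have $\kappa_1=0$. If $\kappa_i\le C\tau_i^2D$, then (11) gives $A_i\le C'\tau_iD$. Equations (12) and (13) then give $\kappa_{i+1}\le C''\tau_iD=C''\tau_{i+1}^2D$. By induction,
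$$\|Y\|^2\le A_{N-1}/s_{N-1}^2\le C\nu^\theta D.$$
This proves the tail bound. By Lemma B.1 and Jensen's inequality, (11) and (12) also hold after taking expectations. The same induction proves the moment bound. ∎

*Proof of Eq. (5).* We use the view of DDIM as descent on a smoothed squared distance [17]. Put $y_i=z_i/s_i$, $\mu_i=\mu_{s_i}(z_i)$, and $r_i=s_i/s_{i+1}$, with $y_N=Y$ and $r_{N-1}=0$. Then $y_{i+1}-\mu_i=r_i(y_i-\mu_i)$.

For $i\le N-2$, use $\pi_{s_i,z_i}$ as a competitor in (3) at the next step. This gives
$$\mathcal E_{s_{i+1}}(z_{i+1})\le\mathcal E_{s_i}(z_i)-(1-r_i^2)\|y_i-\mu_i\|^2.$$
At the last step, $\mathcal E_{s_{N-1}}(z_{N-1})\ge\|y_{N-1}-\mu_{N-1}\|^2$. Summing,
$$\sum_{i=1}^{N-1}(1-r_i^2)\|y_i-\mu_i\|^2\le\|y_1\|^2+V.$$
Cauchy–Schwarz and the inequality $(1-r)/(1+r)\le\frac12\log(1/r)$ now yield
$$\|Y-y_1\|^2\le(\|y_1\|^2+V)\sum_{i=1}^{N-1}\frac{1-r_i}{1+r_i}\le(\|y_1\|^2+V)\Big(1+\frac12\log\frac{s_{N-1}}{s_1}\Big).$$
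Since $\mathbb E\|y_1\|^2=D/s_1^2$, equation (5) follows. On the uniform grid, $1/s_1=s_{N-1}=N-1$, which gives the upper bound on $W_N$. ∎

## C A codebook near condensation

The cascade needs a codebook whose likelihood at pure noise is not too small and whose leading word has a prescribed posterior weight.

**Lemma C.1 (Prescribed leading weight).** *There are absolute constants $u_0,c_0\in(0,1)$ and $C_0\ge1$ with the following property. Suppose $n\ge3$, $0<u\le u_0$, $nu^4\ge\log n$, and $C_0u\le\omega\le4$. Put*
$$R=u(1+u)\sqrt n,\qquad\Delta=u^2R^2.$$
*There are a finite symmetric set $\mathcal C$ on the sphere of radius $R$ in $\mathbb R^n$ and a set $\mathcal G$ of Gaussian measure at least $c_0u/\omega$ such that the following holds for $Z\in\mathcal G$. Let $w_x\propto e^{Z\cdot x}$ be probability weights on $\mathcal C$, let $x^*$ have the largest weight, and put $\bar x=\sum_xw_xx$. Then:*

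1. *$\zeta:=Z\cdot x^*/R^2\in[\frac12,1]$ and $(\zeta-\frac12)R^2-\log|\mathcal C|\ge-C_0\Delta$.*
2. *$w_{x^*}\ge u$ and $\rho:=\bar x\cdot x^*/R^2\in[\omega/8,3\omega]$.*
3. *$\bar x\cdot(x^*-x)\ge\omega R^2/16$ for every $x\ne x^*$ in $\mathcal C$.*

*Proof.* All constants in this proof are absolute, and $u_0$ is taken sufficiently small. Note that $n\ge u^{-4}$ and $\Delta\ge\log n$.

**Random words.** For $U$ uniform on the unit sphere, $|U\cdot\mathbf e_1|$ has density $f(t)=c_n(1-t^2)^{(n-3)/2}$ on $[0,1]$, where $c_n\asymp\sqrt n$. Take $M=\lceil R\sqrt n/f(u)\rceil$ independent copies $U_k$, and set $\mathcal C=\{\pm RU_k\}$. Then
$$\log(2M)=nu^2/2+O(\Delta)=(\tfrac12-u)R^2+O(\Delta).\tag{14}$$

Fix $Z$ with $n\le\|Z\|^2\le n+\sqrt n$. This shell has Gaussian measure bounded below. Put $\lambda=R\|Z\|=R\sqrt n(1+O(u^2))$. The variables $y_k=R|U_k\cdot Z|-\lambda u$ are independent, with log-concave density $\phi(y)=f(u+y/\lambda)/\lambda$. We have $M\phi(0)\asymp1$ and
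$$\chi:=-(\log\phi)'(0)=\frac{(n-3)u}{(1-u^2)\lambda}=1-u+O(u^2).$$
For $|y|\le1/u$, we have $|y|/\lambda\le u^2$, and hence $|(\log\phi)''(y)|\le2n/\lambda^2\le2u^2$. Concavity and Taylor's theorem give
$$M\phi(y)\le Ce^{-\chi y}\quad(y\in\mathbb R),\qquad M\phi(y)\ge ce^{-\chi y}\quad(|y|\le1/u).\tag{15}$$

**The leading word.** Fix $k$ and set $S=\sum_{l\ne k}e^{y_l}\mathbf 1\{y_l\le0\}$. By (15), $\mathbb ES\asymp1/u$ and $\operatorname{Var}S\le C$. The probability that $y_l\le0$ for all $l\ne k$ is at least $(1-C/M)^M\ge c$. By Chebyshev's inequality, the event
$$y_l\le0\quad(l\ne k),\qquad c'/u\le S\le C'/u\tag{16}$$
therefore has probability bounded below.

Choose $C_0>1/c'$. On (16), the interval $[\log(\omega S),\log(2\omega S)]$ lies in $(0,1/u]$. By (15) and $\chi\le1$, the independent variable $y_k$ falls in this interval with conditional probability at least $cu/(M\omega)$. The resulting events for different $k$ are disjoint, because $k$ is the only index with $y_k>0$. Their union has probability at least $cu/\omega$.

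**A fixed codebook.** The cap bound $\mathbb P(|U\cdot\mathbf e_1|>t)\le2e^{-nt^2/2}$ and (14) show that
$$|U_k\cdot U_l|\le3u\qquad(k\ne l)\tag{17}$$
fails with probability at most $M^2e^{-9nu^2/2}\le e^{-2/u^2}$. This is negligible compared with $u/\omega$. Fubini's theorem gives a fixed codebook satisfying (17) for which the preceding union holds on a set $\mathcal G$ of measure at least $c_0u/\omega$.

**Verification.** On $\mathcal G$, the leading index has $0<y_k\le\log(8C'/u)\le\Delta$. Hence
$$Z\cdot x^*=\lambda u+y_k=(1-u)R^2+O(\Delta).$$
Together with (14), this proves property 1.

After dividing all weights $e^{Z\cdot x}$ by $e^{\lambda u}$, the lighter members of the $M$ antipodal pairs have total weight at most $Me^{-\lambda u}\le u$. Thus the odds $w_{x^*}/(1-w_{x^*})$ lie in $[\omega/2,2\omega]$, and
$$\omega/6\le w_{x^*}\le2\omega,\qquad w_{-x^*}\le u,\qquad w_x\le u/c'\quad(x\ne x^*).$$
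By (17), $|\rho-w_{x^*}|\le4u$ and $\bar x\cdot x\le(3+1/c')uR^2$ for $x\ne x^*$. Properties 2 and 3 follow from $\omega\ge C_0u$ once $C_0$ is large enough. ∎

## D The trajectory through the cascade

We now prove Proposition 4.2. The constants $c_0,C_0$ come from Lemma C.1. We take $c_*$ sufficiently small in terms of $u_0$ and $C_0$, and then $C_1$ sufficiently large in terms of the grid. Other constants $C$ may depend on the grid.

**The data.** Split the coordinates into blocks $0,\dots,K$ of size $n$. The data vanish on any remaining coordinates. In block $l\ge1$, apply Lemma C.1 with $(u_l,\omega_l)$, and index the resulting objects by $l$. The numbers $\Delta_l$ are nondecreasing and satisfy $nu_l^4\le\Delta_l\le2nu_l^4$. By (6), $e^{-\Delta_1}\le D^{-C_1}$.

The law has $K+1$ components, each vanishing outside the blocks specified:

- Component $0$ is uniform on $\{\pm\sqrt{\nu n/2}\,\mathbf e_k\}$ in block $0$.
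- Component $j\ge1$ draws independent uniform words $x_l\in\mathcal C_l$ for $1\le l\le j$. It places $x_l/s_{l+1}$ in block $l<j$ and $x_j/s_j$ in block $j$.

With $p_l=(C_0+2)\Delta_l$, give component $j\ge1$ mass $\exp(-\Delta_1-\sum_{l<j}p_l)$. Component $0$ receives the rest. All atoms have squared norm at most $CD$, so the covariance is at most $(\nu/2+CDe^{-\Delta_1})I$. Since (6) gives $\nu\ge1/(CD)$, the law is $\nu$-admissible.

**The initial noise.** Write $Z^l$ for block $l$ of $Z$, and define
$$\ell_l(z,\beta)=\log\Big(\frac1{|\mathcal C_l|}\sum_{x\in\mathcal C_l}e^{\beta z\cdot x-\beta^2R_l^2/2}\Big).$$
We work on the event that $\|Z^0\|_\infty\le\sqrt{\Delta_1}$ and, for every $l\ge1$,
$$Z^l\in\mathcal G_l,\qquad \ell_l(Z^l,s_i/s_j)\le\Delta_1/K\quad(1\le i,j<N).\tag{18}$$
Since $\mathbb Ee^{\ell_l(Z^l,\beta)}=1$, the second requirement fails with probability at most $N^2e^{-\Delta_1/K}$. This is at most $c_0u_l/(2\omega_l)$, because $u_l\ge D^{-1/4}$. The condition on $Z^0$ has probability at least $1/2$. By independence of the blocks, the event has at least the probability claimed in (8).

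**A reference trajectory.** Define predictions $\tilde\mu_i$ that vanish outside blocks $1,\dots,K$, with
$$\tilde\mu_i^l=\begin{cases}0,&i<l,\\ \bar x_l/s_l,&i=l,\\ x_l^*/s_{l+1},&i>l,\ l<K,\\ x_K^*/s_K,&i>l,\ l=K.\end{cases}$$
Set $\tilde z_1=Z$ and $\tilde z_{i+1}=\tilde z_i+(s_{i+1}-s_i)\tilde\mu_i$. We claim that
$$\|\mu_{s_i}(\tilde z_i)-\tilde\mu_i\|\le C\sqrt D\,e^{-\Delta_1}\qquad(1\le i<N).\tag{19}$$

Fix $i$. Component $j$ contributes $e^{\Lambda_j}$ to $L_{s_i}(\tilde z_i)$, where for $j\ge1$,
$$\Lambda_j=-\Delta_1+\sum_{l<j}b_l+a_j,\qquad a_l=\ell_l(\tilde z_i^l,s_i/s_l),\qquad b_l=\ell_l(\tilde z_i^l,s_i/s_{l+1})-p_l.$$
Here $b_l$ is needed only for $l<K$. We will show that component $k=\min(i,K)$ dominates.

**Concentration in visited blocks.** If $1\le l\le K$ and $l<i$, then $\tilde z_i^l=Z^l+\eta_l\bar x_l+\alpha x_l^*$ for some $\alpha\ge0$. The word $x_l^*$ maximizes the inner product with each summand. For $\beta\ge1$, properties 2 and 3 give
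$$\sum_{x\ne x_l^*}e^{\beta\tilde z_i^l\cdot(x-x_l^*)}\le u_l^{-1}e^{-\eta\omega_lR_l^2/16}\le e^{-\Delta_1}.\tag{20}$$
The last inequality uses $\eta\omega_l\ge u_l^2/c_*$ and $u_l^{-1}\le e^{\Delta_1}$. Consequently, $F_l(\beta)\le\ell_l(\tilde z_i^l,\beta)\le F_l(\beta)+1$, where
$$F_l(\beta)=\beta\,\tilde z_i^l\cdot x_l^*-\beta^2R_l^2/2-\log|\mathcal C_l|.$$

**The gain in a visited block.** Let $1\le l<k$ and put $h=s_i/s_{l+1}\ge1$. Then $\alpha=h-1$ and
$$\tilde z_i^l\cdot x_l^*=(h+d)R_l^2,\qquad d=\zeta_l-1+\eta_l\rho_l\in[-\tfrac12,\tfrac{\eta_l}4],$$
because $\rho_l\le3\omega_l\le1/4$. The expression $h^2/2+hd$ increases for $h\ge1$. Properties 1 and 2 therefore give
$$F_l(h)=(h^2/2+hd)R_l^2-\log|\mathcal C_l|\ge\eta\omega_lR_l^2/8-C_0\Delta_l.$$
Since $s_i/s_l=(1+\eta_l)h$, we also have
$$F_l(h)-F_l(s_i/s_l)=\eta_lh(\eta_lh/2-d)R_l^2\ge\eta^2R_l^2/4.$$
By (7), $\eta^2\omega_lR_l^2\ge\Delta_{l+1}/(2c_*)$. Combining these estimates,
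$$b_l-\max(a_l,0)\ge\eta^2\omega_lR_l^2/8-(2C_0+2)\Delta_l\ge(C_0+1)\Delta_{l+1}.\tag{21}$$

**The current block.** We have
$$a_k\ge-C_0\Delta_k.\tag{22}$$
For $i=k$, this is property 1. For $i>K$, put $\beta=s_i/s_K$, so that $\alpha=\beta-1-\eta_K$. Since $\rho_K\ge\omega_K/8=1/2$,
$$\tilde z_i^K\cdot x_K^*\ge\big(\zeta_K+(\beta-1)/2\big)R_K^2.$$
Hence $a_K\ge\beta(\zeta_K-\frac12)R_K^2-\log|\mathcal C_K|$, and property 1 again gives (22).

**Comparison of components.** There are three cases.

- For $1\le j<k$, equations (21) and (22) give
$$\Lambda_k-\Lambda_j=(b_j-a_j)+\sum_{j<l<k}b_l+a_k\ge\Delta_k\ge\Delta_1.$$
- For $j>k$, we have $k=i$, and blocks $l\ge k$ have not moved. Equations (18) and (22) give
$$\Lambda_j-\Lambda_k\le\Delta_1-p_k+C_0\Delta_k\le-\Delta_1.$$
- For component $0$, put $r=s_i\sqrt{\nu n/2}$. By (6), $r^2\ge\Delta_1/(4c_*)$, so
$$\Lambda_0\le r\sqrt{\Delta_1}-r^2/2\le-(C_0+2)\Delta_1.$$
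Equations (21) and (22) give $\Lambda_k\ge-(C_0+1)\Delta_1$.

Thus component $k$ has posterior mass at least $1-Ke^{-\Delta_1}$. Within it, the posterior factors over blocks. In each visited block it concentrates on $x_l^*$ by (20). If $i\le K$, its mean in block $i$ is exactly $\bar x_i/s_i$. This proves (19).

**Return to the sampler.** By (2) and the bound on the atoms, each $\mu_{s_i}$ is $CD$-Lipschitz. Induction in (1), using (19), gives
$$\|Y-\tilde\mu_{N-1}\|\le(CD)^Ne^{-\Delta_1}\le\frac1{4s_K}$$
for sufficiently large $C_1$. Since $\rho_K\ge1/2$, block $K$ of $\tilde\mu_{N-1}$ has norm at least $R_K/(2s_K)$. Finally, $R_K\ge u_K\sqrt n\ge1$, so $\|Y\|\ge u_K\sqrt n/(4s_K)$. This proves (8). ∎
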